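\documentclass[11pt, reqno, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal E}

\title{On Lee's Criterion for $1$-bit Sigma-Delta Quantization with Butterworth-Type Filters of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
High-order $1$-bit Sigma-Delta $(\Sigma\Delta)$ schemes are commonly designed by Lee's criterion. This rule of thumb predicts stability whenever the gain $\gamma=\|N\|_\infty$ of the noise transfer function $N$ is below a constant such as $1.5$.

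We find a rigorous replacement for this rule, for a class of rational filters of arbitrary order with all zeros at $z=1$ and $\gamma\le2$. The class contains the Butterworth and the real-pole designs. The relevant quantity is
\[
\kappa=\frac{\gamma-1}{\omega_1},
\]
where $\omega_1$ is the frequency at which $|N|=1$. If $\mu+C\kappa^2\le1$, the scheme without input feed-in is stable for all inputs of amplitude at most $\mu$ and all non-overloaded initial data. The greedy scheme is then stable for sufficiently oversampled bandlimited signals of that amplitude, when initialized with the past samples. Conversely, if $\kappa\ge C_\alpha(\gamma-1)^{-\alpha}$ for some $\alpha>0$, both schemes diverge on the zero input from suitable non-overloaded initial data. No constant depends on the order.

Lee's criterion fails for every choice of its constant. For each fixed gain in $(1,2]$ and all large $r$, the Butterworth scheme of order $r$, started in its idle cycle, diverges on a signal of amplitude at most $e^{-cr}$ on whose band $|N|\le e^{-cr}$. For an explicit real-pole family, however, the criterion holds with a small gain bound independent of the order. This gives exponential accuracy in the oversampling rate $\lambda$ with $O(\lambda)$ state variables.
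\end{abstract}

\section{Introduction}
A $1$-bit $\Sigma\Delta$ scheme turns the samples of an oversampled bandlimited signal into a sequence of signs, from which the signal is recovered by low-pass filtering. A feedback filter moves the quantization error out of the signal band. This works only if the scheme is \emph{stable}, that is, if its internal state stays bounded.

Stability is well understood for several families that were constructed with a proof in mind. Y\i lmaz \cite{Yil} treated second-order schemes, and Daubechies and DeVore \cite{DD} reached every order with nested sign operations. G\"unt\"urk \cite{Gun} combined the classical $\ell^1$ criterion \cite{Ana,SS} with sparse filters and obtained an error exponentially small in the oversampling rate $\lambda$; the rate was improved in \cite{DGK}. These filters have length of order $\lambda^2$. Recently, Joy, Krahmer and Lupoli \cite{JKL} went beyond the $\ell^1$ criterion for the sparse second-order filters by following the trajectories of the state variable.

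Circuit designers work differently. They use rational filters whose degree equals the order, typically of Butterworth type, and they keep the maximal gain of the noise transfer function below a constant. This is \emph{Lee's criterion} \cite{CNLS}, usually quoted with the constant $1.5$ \cite{ST}. Simulations show that it is useful, but neither necessary nor sufficient \cite{Sch,Ris,ST}. A rigorous analysis of such designs is posed as an open problem at the end of \cite{JKL}. The closest earlier result that we know of is in Krahmer's thesis \cite{Kra}, where a family of rational filters of minimal degree is shown to be stable and to give superpolynomial error decay.

In this paper we prove a sufficient condition for stability, and a nearly matching necessary condition, for a class of filters that contains the Butterworth and the real-pole designs of every order. Like Lee's criterion, both conditions can be read off the magnitude plot. They compare the excess gain $\gamma-1$ with the frequency $\omega_1$ at which the magnitude crosses $1$. For $\gamma\le2$, stability for small inputs from all non-overloaded initial data
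\[
\text{holds if }\ \omega_1\ge C(\gamma-1),\qquad\text{and fails if }\ \omega_1\le c_\alpha(\gamma-1)^{1+\alpha},
\]
where $\alpha>0$ is arbitrary. No bound on the gain alone can therefore guarantee stability. At fixed gain, a Butterworth scheme of high order is even destabilized by an exponentially small in-band signal. On the other hand, a simple placement of the poles makes a rule of Lee's type valid at all orders, and yields exponential accuracy with filters of minimal degree.

The paper is organized as follows. Section 2 introduces the schemes and states the main result. Section 3 applies it to three families of filters and describes the mechanism behind it. Section 4 contains the proofs, and Section 5 discusses their limits.

\section{Background and Main Result}
\subsection{Sigma-Delta quantization}
Let $\mathcal B_\mu$ be the set of real functions that are bounded by $\mu$ and have spectrum in $[-\frac12,\frac12]$. Fix a Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-\frac12,\frac12]$ and $\hat\varphi=0$ outside $[-1,1]$. For $\lambda\ge2$, the samples $y_n=f(n/\lambda)$ of $f\in\mathcal B_\mu$ are replaced by signs $q_n$, and $f$ is approximated by
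\[
f_q(x)=\frac1\lambda\sum_{n\ge0}q_n\,\varphi\Big(x-\frac n\lambda\Big).
\]
We identify a filter with its generating function. For a sequence $u$ we write $\hat u(z)=\sum_nu_nz^n$, and $z=e^{i\omega}$ on the unit circle.

\begin{definition}
Let $(h_j)_{j\ge1}\in\ell^1$. Given bounded initial data $(v_n)_{n<0}$, an input $y$ and an offset sequence $\delta$, set for $n\ge0$
\begin{equation}\label{scheme}
p_n=(h*v)_n,\qquad q_n=\sign(p_n+\delta_n),\qquad v_n=p_n+y_n-q_n,
\end{equation}
where $\sign(0)=1$. The choice $\delta=y$ is the \emph{greedy scheme}, and $\delta=0$ is the \emph{plain scheme}. The \emph{noise transfer function} is $N(z)=1-\sum_jh_jz^j$. We say that the scheme \emph{diverges} if $v$ is unbounded.
\end{definition}

The greedy scheme is the one studied in \cite{Gun,DGK,JKL}. The plain scheme is the usual single-loop modulator without input feed-in. The two coincide for the zero input.

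In both cases $y_n-q_n=(N*v)_n$ for $n\ge0$. Suppose that $N=(1-z)^r/D$ with $1/D\in\ell^1$. The standard estimate of \cite{DD} and Bernstein's inequality then give
\begin{equation}\label{error}
|f(x)-f_q(x)|\le\|\varphi\|_{L^1}\Big(\frac{2\pi}\lambda\Big)^r\|1/D\|_{\ell^1}\|v\|_\infty
+\frac1\lambda\sum_{n<0}\big|y_n-(N*v)_n\big|\,\Big|\varphi\Big(x-\frac n\lambda\Big)\Big| .
\end{equation}
The last sum is the usual start-up term, which decays rapidly as $x\to\infty$.

\subsection{Rational filters and Lee's criterion}
\begin{definition}
A noise transfer function is \emph{admissible of order $r\ge1$} if the following hold.
\begin{itemize}
\item[a)] $N(z)=(1-z)^r/D(z)$, where $D$ is a real polynomial of degree at most $r$ with $D(0)=1$ and no zeros in $|z|\le1$.
\item[b)] There are $\gamma>0$ and a polynomial $P$ with nonnegative coefficients and $P(0)=1$ such that
\[
|N(e^{i\omega})|^2=\frac{\gamma^2}{P(\cot^2(\omega/2))}.
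\]
\end{itemize}
\end{definition}

Given a), the only restriction in b) is the sign of the coefficients. Conversely, each nonconstant $P$ as in b) determines one admissible $N$ by spectral factorization. The Butterworth high-pass filters have $P(x)=1+(a^2x)^r$, and the filters with real poles have $P(x)=\prod_j(1+a_j^2x)$. Products of admissible functions are admissible.

The magnitude $|N(e^{i\omega})|$ increases on $[0,\pi]$ from $0$ to the \emph{gain} $\gamma=N(-1)>1$. Lee's criterion is an upper bound on $\gamma$.

\begin{definition}
Let $\omega_1\in(0,\pi)$ be the frequency with $|N(e^{i\omega_1})|=1$. The \emph{crossover ratio} of $N$ is $\kappa=(\gamma-1)/\omega_1$.
\end{definition}

Stability can only be expected for a restricted set of initial data. We use the following analogue of the condition $|v_n|\le1$, to which it reduces for the first-order scheme $N=1-z$.

\begin{definition}
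Bounded initial data are \emph{non-overloaded} if $|(h*v)_n|\le h_1$ for all $n\le0$.
\end{definition}

Zero initial data are non-overloaded. So is the \emph{idle cycle}, the solution for $y=0$ given by
\begin{equation}\label{idle}
q^\circ_n=(-1)^n,\qquad v_n^\circ=-\frac{(-1)^n}{\gamma},\qquad p_n^\circ=\beta(-1)^n,\qquad\text{where }\beta=1-\frac1\gamma .
\end{equation}
Indeed, $0<2\beta\le h_1$ by Lemma \ref{basic} below.

Our main result is the following. It summarizes Theorems \ref{stable}, \ref{inband} and \ref{sharp} and Corollary \ref{greedy}.

\begin{theorem}\label{main}
Let $N$ be admissible, of any order, with $\gamma\le2$. The constants $C,c>0$ below are absolute, and $C_\alpha$ depends only on $\alpha>0$.
\begin{itemize}
\item[i)] Let $\mu+C\kappa^2\le1$. Then the plain scheme is stable for all inputs bounded by $\mu$ and all non-overloaded initial data. For all large $\lambda$, the greedy scheme with initial data $v_n=-y_n$, $n<0$, is stable on $\mathcal B_\mu$.
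\item[ii)] Let $\kappa\ge C_\alpha(\gamma-1)^{-\alpha}$. Then there are non-overloaded initial data from which both schemes diverge on the zero input.
\item[iii)] Let $\kappa\ge C(\gamma-1)^{-7}$ and $\vartheta=\exp(-c(\gamma-1)^6\kappa)$. Then there are a rate $\lambda$ with $|N(e^{i\omega})|\le\vartheta$ for $|\omega|\le\pi/\lambda$, and a Schwartz function $f\in\mathcal B_\vartheta$, such that both schemes, started in the idle cycle, diverge on the samples of $f$.
\end{itemize}
\end{theorem}

\section{Stability and instability for three families of filters}
We write $A\lesssim B$ if $A\le CB$ with an absolute constant, and $A\asymp B$ if also $B\lesssim A$. Throughout, $\gamma\le2$. By Lemma \ref{basic} and its proof,
\[
\kappa\asymp mt_1,\qquad\text{where}\quad m=\frac1\pi\int_0^\infty\frac{\log P(t^2)}{t^2}\,dt\asymp\gamma-1\quad\text{and}\quad P(t_1^2)=\gamma^2 .
\]
In the examples, ``stable'' and ``unstable'' refer to parts i) and ii) of Theorem \ref{main}.

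\begin{example}[Butterworth filters]
For $P(x)=1+(a^2x)^r$ we have $m\asymp ar$ and $\kappa\asymp r(\gamma-1)^{1/(2r)}$. The scheme is stable if $\gamma-1\le(c\sqrt{1-\mu}/r)^{2r}$. For every $A>0$ and all $r\ge r(A)$, it is unstable whenever $\gamma-1\ge r^{-A}$. Thus the excess gain has to decay faster than every power of the order. For fixed $\gamma$ and large $r$, part iii) applies with $\vartheta\le e^{-c(\gamma)r}$.
\end{example}

\begin{example}[One repeated pole]
For $P(x)=(1+a^2x)^r$ we have $m=ar$ and $\kappa\asymp\sqrt{r(\gamma-1)}$. The scheme is stable if $\gamma-1\le c(1-\mu)/r$. For fixed $\alpha>0$ and large $r$, it is unstable if $\gamma-1\ge r^{-1+\alpha}$. The correct constant in Lee's criterion for this family is therefore $1+r^{-1+o(1)}$.
\end{example}

\begin{example}[One dominant pole]\label{dominant}
For $r\ge2$ let
\[
P(x)=(1+a^2x)\Big(1+\frac{a^2x}{(r-1)^2}\Big)^{r-1}.
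\]
Here $m=2a$ and $a^2t_1^2\le\gamma^2-1$, so $\kappa^2\lesssim\gamma-1$. The scheme is stable at \emph{every} order as soon as $\gamma\le1+c(1-\mu)$.
\end{example}

The following picture guides the proofs but is not used in them. If $\kappa$ is large, then $N$ is close to $\gamma e^{-2im/\omega}$ over a wide range of frequencies. It acts there as a delay line whose delay depends on the frequency. As in chirp radar, a long and weak oscillation stored in such a line can emerge as a short and strong pulse. The quantizer does not react while the oscillation is being stored, because the idle cycle tolerates perturbations of $p_n$ up to the size $\beta$. The pulse then overloads the loop, which never recovers. If $\kappa$ is small, the line is lossy enough to prevent this.

\section{Stability Analysis for Admissible Filters}
We first collect properties of admissible filters and prove the stability result. We then show that a long overload triggers an unbounded trajectory. Finally we construct small inputs that have the effect of such an overload. Throughout, $N$ is admissible and $\gamma\le2$.

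\subsection{Problem setup and key concepts}
Put $w=(1+z)/(1-z)$. The unit disc corresponds to $\re w>0$, and $z=e^{i\omega}$ to $w=it$ with $t=\cot(\omega/2)$. Since $1/N$ is a polynomial in $(1-z)^{-1}=(1+w)/2$, we have
\[
N=\frac{\gamma}{\Phi(w)},\qquad\Phi(w)=\prod_{j=1}^r(1+a_jw),\qquad\re a_j>0 .
\]
The polynomial $\Phi$ has positive coefficients, $\Phi(1)=\gamma$, and $\Phi(w)\Phi(-w)=P(-w^2)$. We write
\[
G=\Phi'/\Phi,\qquad m=G(0)=\sum_j\re a_j,\qquad\Phi(it)=e^{U(t)+i\theta(t)},\quad\theta(0)=0 .
\]
Define $t_1,t_*>0$ by $P(t_1^2)=\gamma^2$ and $P(t_*^2)=2$. We often use that
\begin{equation}\label{mono}
(P(x)-1)/x\ \text{ is nondecreasing for }x>0 .
\end{equation}

\begin{lemma}\label{basic}
The following properties hold.
\begin{itemize}
\item[i)] $0<G(x)\le m$ for $x\ge0$. Moreover, $\log\gamma\le m\le\gamma-1\le2\beta\le h_1\le2m$.
\item[ii)] $|U'|\le\pi m/2$ and $\theta'>0$. For $T>0$ one has $\int_{-T}^T|G(it)|^2dt\lesssim m^2T$ and $\theta(T)\lesssim mT$.
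\item[iii)] $\kappa\asymp mt_1$ and $\max(1,\kappa)\lesssim mt_*\lesssim\kappa/\sqrt m$. In particular, $\gamma-1\lesssim\kappa^2$.
\item[iv)] $\theta$ extends analytically to the disc $|t|<t_*$, and $|\theta'(t)/m-1|\le6|t|/t_*$ for $|t|\le t_*/2$. Moreover, $\Phi(x)\ge e^{mx/2}$ for $0\le x\le t_*$.
\end{itemize}
\end{lemma}

\begin{proof}
i) The Poisson formula reads $\log\Phi(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+t^2}U(t)\,dt$, with $U\ge0$. Dividing by $x$ and letting $x\to0$ gives $m=\frac2\pi\int_0^\infty U(t)t^{-2}dt$. The $x$-derivative of the kernel is at most $t^{-2}$, so $G(x)\le m$. Hence $1+m\le\Phi(1)\le e^m$. Finally, $h_1=2G(1)$, and $\Phi'(1)\ge\gamma-1$ by convexity.

ii) The function $tU'(t)$ is nonnegative and nondecreasing for $t>0$, because $\log P(e^s)$ is increasing and convex in $s$. Integrating by parts,
\[
m=\frac2\pi\int_0^\infty\frac{tU'(t)}{t^2}\,dt\ge\frac2\pi U'(T).
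\]
Next, $G(it)=\theta'(t)-iU'(t)$, and
\begin{equation}\label{thetaprime}
\theta'(t)=\sum_j\frac{\re a_j}{(1+ia_jt)(1-i\bar a_jt)}>0 .
\end{equation}
On the imaginary axis $|G|^2=\re G^2+2(U')^2$. Since $G^2$ is bounded and analytic for $\re w\ge0$, the Poisson integral of $|G|^2$ at $w=T$ is at most $G(T)^2+\pi^2m^2/2\lesssim m^2$. The Poisson kernel is at least $1/(2\pi T)$ on $[-T,T]$. This gives the $L^2$ bound, and Cauchy--Schwarz gives the bound on $\theta$.

iii) By ii), $\log\gamma\le\frac\pi2mt_1$ and $\frac12\log2\le\frac\pi2mt_*$. Hence $t_1\gtrsim1$ and $mt_*\gtrsim1$. The first bound gives $t_1\asymp1/\omega_1$. Applying \eqref{mono} in the two cases $t_1\le t_*$ and $t_1\ge t_*$ gives $t_1/\sqrt3\le t_*\le t_1/\sqrt m$.

iv) For $|w|<t_*$ we have $|P(-w^2)-1|<1$, so $\Phi(w)\neq0$. Thus $|a_j|\le1/t_*$, and the first claim follows from \eqref{thetaprime}. For the second, integrate
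\[
G(x)=\sum_j\frac{\re a_j+|a_j|^2x}{|1+a_jx|^2}\ge\frac{m}{(1+x/t_*)^2}.\qedhere
\]
\end{proof}

\subsection{Stability for small crossover ratio}
A sign quantizer ignores positive factors, so the loop may be rescaled before an $\ell^1$ argument is applied. This idea is known in the engineering literature, see \cite{Ris}. We rescale the loop so that it becomes a perturbed first-order scheme. The work lies in bounding the perturbation independently of the order.

\begin{lemma}\label{l1N}
One has $\|N\|_{\ell^1}\lesssim\sqrt{mt_*}$.
\end{lemma}

\begin{proof}
We use Carlson's inequality $\|F\|_{\ell^1}\lesssim\|F\|_{L^2}+(\|F\|_{L^2}\|F'\|_{L^2})^{1/2}$ for periodic $C^1$ functions of $\omega$. Let $\chi$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$.

For $|\omega|\ge m/2$ we have $|t|\le4/m$, hence $|\Phi'(it)|\le\Phi'(|t|)\lesssim m$. Thus $|N-\gamma|\lesssim m/|\omega|$ and $|dN/d\omega|\lesssim m/\omega^2$ there. By Carlson's inequality, $(N-\gamma)(1-\chi(\omega/m))$ and $\chi(\omega/m)$ have bounded $\ell^1$ norms. The same therefore holds for $N(1-\chi(\omega/m))$.

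The rest of $N$ is the sum of the pieces $F_T=N(\chi(T\omega)-\chi(2T\omega))$ over $T=2^j/m$, $j\ge0$. On the support of $F_T$ we have $|t|\asymp T$, and $|N|\lesssim A_T:=\min(1,t_*/T)$ by \eqref{mono}. Since $|dN/dt|=|N||G|$, Lemma \ref{basic} ii) gives
\[
\|F_T\|_{L^2}^2\lesssim A_T^2/T,\qquad\|F_T'\|_{L^2}^2\lesssim A_T^2m^2T^3 .
\]
Hence $\|F_T\|_{\ell^1}\lesssim A_T\sqrt{mT}$, and these bounds sum to $O(\sqrt{mt_*})$.
\end{proof}

\begin{prop}\label{Kprop}
If $\kappa$ is below a small absolute constant, then
\[
K:=\frac{N}{1-N}-\frac{1-z}{h_1z}=\frac\gamma{\Phi(w)-\gamma}-\frac{\gamma}{\Phi'(1)(w-1)}
\]
has no poles in $|z|\le1$, and $\|K\|_{\ell^1}\lesssim\kappa^2/m$.
\end{prop}

\begin{proof}
Let $t_0=1/(4m)$. By Lemma \ref{basic} iii) we may assume $t_0\ge2$, $t_1\le t_0/8$ and $\gamma\le1.1$.

\smallskip\noindent\textbf{Step 1: absence of poles.}
For $|w|\le t_0$ we have $|\Phi'(w)-m|\le\Phi'(t_0)-m\le m(e^{1/4}-1)$. Hence
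\begin{equation}\label{linear}
|\Phi(w)-\Phi(w')-m(w-w')|\le0.3\,m|w-w'|\qquad\text{for }|w|,|w'|\le t_0 .
\end{equation}
So $w=1$ is the only solution of $\Phi(w)=\gamma$ in this disc. It is simple, and its pole cancels in $K$.

Suppose $w=x+it$ is a solution outside the disc with $x\ge0$. The modulus $|\Phi(x+it)|$ increases with $x\ge0$. Therefore $|t|\le t_1$, and $|\Phi(w')|\le\gamma$ at $w'=\sqrt{t_0^2-t^2}+it$. But \eqref{linear}, applied to $w'$ and $0$, gives $\re\Phi(w')\ge1+(0.99-0.3)/4>\gamma$. This is a contradiction. Finally, $K$ vanishes at $w=\infty$.

\smallskip\noindent\textbf{Step 2: the variation of $K-N$.}
By \eqref{linear} and the maximum principle, $|K-N|\lesssim1$ for $|w|\le t_0$. By Cauchy's estimate, the variation of $K-N$ over $|t|\le t_0/2$ is $O(1)$.

For $t\ge t_0/2$ write
\[
K-N=\frac{N^2}{1-N}-\frac\gamma{\Phi'(1)(it-1)} .
\]
The second term has variation $O(1)$. For the first, write $1/N=\rho e^{i\theta}$. Both $\rho$ and $\theta$ increase with $t$. By \eqref{mono},
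\[
\rho(t)^2-1\ge(1-\gamma^{-2})\big((t/t_1)^2-1\big)\gtrsim m\,t^2/t_1^2 .
\]
In particular $|N|<1$, so
\[
\Big|d\frac{N^2}{1-N}\Big|\le\frac{3}{|\rho e^{i\theta}-1|^2}\Big(\frac{d\rho}\rho+d\theta\Big).
\]
With $\rho_0=\rho(t_0/2)$, the part with $d\rho$ contributes at most
\[
3\int_{\rho_0}^\infty\frac{d\rho}{\rho(\rho-1)^2}\le\frac6{\rho_0^2-1}\lesssim mt_1^2 .
\]
For the part with $d\theta$, consider $t\in[T,2T]$ with $T\ge t_0/2$. Replacing $\rho$ by $\rho(T)$ increases the integrand. A full turn of $\theta$ then contributes $6\pi/(\rho(T)^2-1)$, and the range of $\theta$ is covered by $O(mT)$ turns by Lemma \ref{basic} ii). The interval thus contributes $O(t_1^2/T)$. The sum over $T=2^{j-1}t_0$, $j\ge0$, is $O(mt_1^2)$. Negative $t$ are treated by symmetry.

\smallskip\noindent\textbf{Step 3: conclusion.}
If $F$ is analytic in the closed unit disc, Hardy's inequality \cite[Ch.~3]{Dur} bounds $\|F\|_{\ell^1}$ by $|F(0)|$ plus half the variation of $F$ on the circle. Hence $\|K-N\|_{\ell^1}\lesssim1+mt_1^2\lesssim\kappa^2/m$. By Lemmas \ref{l1N} and \ref{basic} iii), also $\|N\|_{\ell^1}\lesssim(mt_*)^2\lesssim\kappa^2/m$.
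\end{proof}

\begin{theorem}[Stability]\label{stable}
There is an absolute constant $C_0$ with the following property. If
\begin{equation}\label{criterion}
\|y\|_\infty+C_0\kappa^2\Big(1+\frac{\|\delta\|_\infty}{\gamma-1}\Big)\le1
\end{equation}
and the initial data are non-overloaded, then the scheme \eqref{scheme} satisfies $|v_n|\le3$ for all $n\ge0$.
\end{theorem}

\begin{proof}
Let $B=2h_1+\|\delta\|_\infty$. For large $C_0$, condition \eqref{criterion} forces $\kappa$ to be small. Proposition \ref{Kprop} and Lemma \ref{basic} then give $B\le1$ and $\|y\|_\infty+B\|K\|_{\ell^1}\le1$. Apply the identity $N=\big(h_1^{-1}(z^{-1}-1)+K\big)(1-N)$ to $v$. For $n\ge0$ this gives
\[
p_{n+1}=p_n+h_1\big(y_n-(K*p)_n-q_n\big).
\]
Assume that $|p_j|\le B$ for all $j\le n$, which is true for $n=0$. Then $|y_n-(K*p)_n|\le1$. If $q_n=1$, then $p_n\ge-\|\delta\|_\infty$ and $p_n-2h_1\le p_{n+1}\le p_n$, so $|p_{n+1}|\le B$. The case $q_n=-1$ is symmetric. By induction $|p_n|\le B$ for all $n$, and $|v_n|\le B+2$ for $n\ge0$.
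\end{proof}

For the greedy scheme the offset $\delta=y$ is not small. Smoothness of the signal allows us to absorb it into the state.

\begin{coro}\label{greedy}
Let $\mu+C_1\kappa^2\le1$, with a suitable absolute constant $C_1$, and let $\lambda$ satisfy $\|1/D\|_{\ell^1}(\pi/\lambda)^r\le\gamma-1$. For every $f\in\mathcal B_\mu$, the greedy scheme with initial data $v_n=-f(n/\lambda)$, $n<0$, satisfies $\|v\|_\infty\le4$.
\end{coro}

\begin{proof}
Put $\tilde v=v+y$ and $\tilde\delta=N*y$, so that $h*v+y=h*\tilde v+\tilde\delta$. Then $\tilde v$ solves \eqref{scheme} with input $y+\tilde\delta$, offset $\tilde\delta$ and zero initial data. By Bernstein's inequality, $\|\tilde\delta\|_\infty\le\gamma-1\lesssim\kappa^2$. Hence Theorem \ref{stable} applies.
\end{proof}

\begin{coro}[Exponential accuracy with filters of minimal degree]
There are absolute constants $c,\mu_0>0$ with the following property. Let $0<\mu<1$ and let $\lambda$ be large in terms of $\mu$. Take the filter of Example \ref{dominant} with $a=c(1-\mu)$ and $r=\lfloor a\lambda/(e\pi)\rfloor$. Then every $f\in\mathcal B_\mu$ satisfies
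\[
|f(x)-f_q(x)|\le4\|\varphi\|_{L^1}e^{-r}+\frac2\lambda\sum_{n<0}\Big|\varphi\Big(x-\frac n\lambda\Big)\Big|
\]
for the plain scheme with zero initial data, and for the greedy scheme with the initial data of Corollary \ref{greedy}. If $\mu\le\mu_0$, the bound also holds for the greedy scheme with zero initial data.
\end{coro}

\begin{proof}
Here $a_1=a$ and $a_2=\dots=a_r=a/(r-1)$. The series
\[
1/D=\gamma\prod_j\big((1+a_j)-(1-a_j)z\big)^{-1}
\]
has nonnegative coefficients. Therefore $\|1/D\|_{\ell^1}=\gamma\prod_j(2a_j)^{-1}\le(r/(2a))^r$, and $(2\pi/\lambda)^r\|1/D\|_{\ell^1}\le e^{-r}$. Since $\kappa^2\lesssim\gamma-1\asymp a$, Theorem \ref{stable} or Corollary \ref{greedy} applies in each case. The claim follows from \eqref{error}.
\end{proof}

This filter is rational of degree $r=O(\lambda)$, so it can be realized with $r$ state variables.

\subsection{Trajectories after an overload}
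As in \cite{JKL}, we trace a trajectory back to the event that triggered it. Let
\[
1/N=\sum_{n\ge0}\ell_nz^n,\qquad\Lambda_n=\ell_0+\dots+\ell_n,
\]
and set $\ell_n=0$ for $n<0$. With $\zeta=z/(1-z)$ we have $1/N=\Phi(1+2\zeta)/\gamma=\sum_{k=0}^rd_k\zeta^k$, where $d_k>0$, $d_0=1$ and $d_1=h_1$. Hence
\[
\Lambda_n=\sum_kd_k\binom nk\ge mn,\qquad\ell_0=1,\qquad\ell_n=\sum_{k\ge1}d_k\binom{n-1}{k-1}\quad(n\ge1).
\]
In particular $0<\ell_1\le\ell_2\le\cdots$. Lemma \ref{basic} i), used with $\zeta=1/m$, gives $d_k\le e^2m^k$.

The next lemma says that the response at time $n$ is governed by a much shorter initial segment of the input, of length about $\tau(n)$.

\begin{lemma}\label{memory}
For every $\eps\in(0,1)$ there is $C(\eps)$ such that the following holds if $mt_*\ge C(\eps)$. There are numbers $\tau(n)$, defined for $n\ge C(\eps)/m$, with
\begin{itemize}
\item[i)] $\max\big(1/\eps,\ (mn)^{1/3}/(4m)\big)\le\tau(n)\le\eps n$;
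\item[ii)] $(1-\eps)(n'/n)^{1/3}\le\tau(n')/\tau(n)\le n'/n$ for $n'\ge n$;
\item[iii)] $\displaystyle\sum_{j\ge0}\Big|\frac{\ell_{n-j}}{\Lambda_n}-\int_j^{j+1}e^{-x/\tau(n)}\frac{dx}{\tau(n)}\Big|\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $R_k=d_{k+2}/d_k$ for $k\le r-2$, and $R_k=0$ otherwise. The polynomial $\sum d_k\zeta^k$ has all its zeros in the open left half-plane. Its Hurwitz matrix is therefore totally nonnegative \cite{Asn}, which gives $R_{k+1}\le R_k$. By the Hermite--Biehler theorem, $\sum d_{2i}x^i$ and $\sum d_{2i+1}x^i$ have only real zeros. Newton's inequalities then show that $(\lfloor k/2\rfloor+1)R_k$ is nonincreasing along the even and along the odd integers. Together these facts give
\begin{equation}\label{newton}
R_{k'}\le\frac{k+2}{k'}\,R_k\qquad\text{for }k'\ge\max(k,1).
\end{equation}

The weights $W_i=d_i\binom ni$ satisfy $W_{i+2}=Q_i(n)W_i$, where
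\[
Q_i(n)=R_i\,\frac{(n-i)_+(n-i-1)_+}{(i+1)(i+2)} .
\]
Let $k(n)$ be the least $i$ with $Q_i(n)\le1$. It is nondecreasing in $n$. By \eqref{newton} with $k=0$, we have $Q_i(n)\le2e^2(mn)^2/i^3$. Hence $k(n)\le4(mn)^{2/3}$ for $mn\ge1$.

We claim that $k(n)\to\infty$ as $\min(mn,mt_*)\to\infty$, uniformly in $N$. Suppose $k(n)\le k_0$. Then $R_i\le C(k_0)/n^2$ for $i\ge k_0$. Fix $X\ge1$ with $e^X>4e^2(k_0+2)X^{k_0+1}$, and let $\zeta=X/m$. If $mn$ is large, then $R_i\zeta^2\le\frac12$ for $i\ge k_0$, and so
\[
\sum_id_i\zeta^i\le2\sum_{i\le k_0+1}d_i\zeta^i\le2e^2(k_0+2)X^{k_0+1}.
\]
If $mt_*\ge2X$, the left side is at least $\Phi(2\zeta)/2\ge e^X/2$ by Lemma \ref{basic} iv). This contradiction proves the claim.

Set $\tau(n)=n/k(n)$. We have proved i) and the upper bound in ii). Below, $k=k(n)$, and $o(1)$ refers to the limit above, in which $k\to\infty$ and $k/n\to0$. From $Q_k(n)\le1$ and \eqref{newton} we get
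\[
Q_{k'}(n')\le(1+o(1))(k/k')^3(n'/n)^2\qquad\text{for }k'\ge k .
\]
Hence $k(n')\le(1+o(1))\,k\,(n'/n)^{2/3}$, which completes ii).

Since $(i+1)(i+2)Q_i(n)$ is nonincreasing in $i$, we have
\[
Q_i(n)\le\frac{(k+1)(k+2)}{(i+1)(i+2)}\quad(i\ge k),\qquad Q_i(n)\ge\frac{k(k+1)}{(i+1)(i+2)}\quad(i<k).
\]
Fix $\eps'>0$. In each parity class the weights decay geometrically outside $[(1-\eps')k,(1+\eps')k]$, with a ratio depending only on $\eps'$. The probability distribution $W_i/\Lambda_n$ therefore gives mass $o(1)$ to $|i/k-1|>2\eps'$. For $j<n$,
\[
\frac{\ell_{n-j}}{\Lambda_n}=\sum_{i=1}^n\frac{W_i}{\Lambda_n}\cdot\frac in\prod_{s=1}^{i-1}\Big(1-\frac j{n-s}\Big)_+ .
\]
For each fixed $A$, this is at least $(1-o(1))e^{-j/\tau(n)}/\tau(n)$, uniformly for $j\le A\tau(n)$. Both sequences compared in iii) are probability distributions in $j$, so iii) follows.
\end{proof}

The overload is modelled by a trapezoid $\Pi$. Given integers $n_0\ge1$ and $T\ge2n_0$, let $\Pi_n=0$ outside $(0,T)$, let $\Pi_n=2$ on $[n_0,T-n_0]$, and let $\Pi$ be linear on $[0,n_0]$ and on $[T-n_0,T]$. Then
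\begin{equation}\label{trap}
\hat\Pi(z)=\frac{2}{1-z}\cdot\frac1{n_0}\sum_{j=1}^{n_0}\big(z^j-z^{T-n_0+j}\big)=\frac{2z(1-z^{n_0})(1-z^{T-n_0})}{n_0(1-z)^2}.
\end{equation}

\begin{prop}\label{escape}
There are absolute constants $\eta\in(0,\frac1{10})$ and $C_2$ with the following property. Assume
\begin{equation}\label{sizes}
mt_*\ge C_2,\qquad mn_0\ge1,\qquad mT\ge C_2(mn_0)^3 .
\end{equation}
Let $u,q,v$ be sequences indexed by $n\ge0$, with $\|u-\Pi\|_\infty\le\eta$, $q_n\in\{\pm1\}$, and $q_n=\sign v_n$ whenever $|v_n|>3$. If
\begin{equation}\label{approx}
\big|v_n-(\ell*(u-q))_n\big|\le10+\ell_n+\Lambda_n/C_2\qquad\text{for all }n\ge0,
\end{equation}
then $v$ is unbounded.
\end{prop}

\begin{proof}
We choose $\eta$ small, then $\eps$ small in terms of $\eta$, and then $C_2$ large. Put $\xi=u-q$, so that $|\xi_n|\le4$, and let
\[
\E(\tau)=\int_0^\infty\xi_{\lfloor x\rfloor}\,e^{-x/\tau}\frac{dx}\tau .
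\]
By Lemma \ref{memory}, which also gives $\ell_n\le2\eps\Lambda_n$, we have for $n\ge\eta T$
\begin{equation}\label{read}
|v_n/\Lambda_n-\E(\tau(n))|\le7\eps,\qquad\text{and}\qquad q_n=\sign\E(\tau(n))\ \text{ if }\ |\E(\tau(n))|\ge10\eps .
\end{equation}
We say that there is a \emph{front} of sign $\sigma\in\{\pm1\}$ at an integer $S\ge T$ if
\begin{itemize}
\item[(F1)] $|\xi_n-\sigma|\le\eta$ for $\eta S\le n\le(1-\eta)S$;
\item[(F2)] $\sigma\E(\tau(n))\ge10\eps$ for all $n\ge(1+\eta)S$ with $\tau(n)\le S/100$.
\end{itemize}

\noindent\textbf{Step 1: there is a front of sign $+1$ at $T$.}
On $[n_0,T-n_0]$ we have $\xi\ge1-\eta$, whatever $q$ is. Hence $\E(\tau)\ge\frac12$ for $100n_0\le\tau\le T/100$. By \eqref{sizes} and Lemma \ref{memory} i), $\tau(n)\ge100n_0$ for $n\ge\eta T$. This gives (F2). It also gives $q_n=1$ for $\eta T\le n\le T$, because there $\tau(n)\le\eps T$. Since $n_0\le\eta T$, (F1) follows.

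\smallskip\noindent\textbf{Step 2: a front at $S$ creates one of the opposite sign at some $S'\ge S/\eps$.}
For $(1+\eta)S\le n\le S/\eta$ we have $\tau(n)\le S/100$. By (F2), $q_n=\sigma$ and $|\xi_n+\sigma|\le\eta$ for these $n$. Together with (F1), this yields for $S/100\le\tau\le100S$
\[
\sigma\E(\tau)=1-2e^{-S/\tau}+O(\eta),\qquad\sigma\tau\E'(\tau)=-\frac{2S}\tau e^{-S/\tau}+O(\eta),
\]
with absolute constants. For small $\eta$ we obtain $\sigma\E\ge\frac15$ on $[S/100,S]$, $\sigma\E\le-\frac15$ on $[2S,100S]$, and $\sigma\tau\E'\le-\frac12$ on $[S,2S]$. So $\E$ has a zero $s\in(S,2S)$, and
\begin{equation}\label{signs}
\sigma\E\ge10\eps\ \text{ on }[S/100,\,e^{-20\eps}s],\qquad\sigma\E\le-10\eps\ \text{ on }[e^{20\eps}s,\,100S].
\end{equation}
Let $S'$ be the least integer $n\ge S$ with $\tau(n)\ge s$. By Lemma \ref{memory}, $S'\ge S/\eps$ and $s\le\tau(S')\le(1+\eps)s$. As $\eps$ is small in terms of $\eta$, part ii) of that lemma gives
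\[
\tau(n)\le e^{-20\eps}s\ \text{ for }S\le n\le(1-\eta)S',\qquad\tau(n)\ge e^{20\eps}s\ \text{ for }n\ge(1+\eta)S'.
\]
By (F2), \eqref{signs} and \eqref{read}, we have $q_n=\sigma$ on all of $[(1+\eta)S,(1-\eta)S']$. This proves (F1) for $S'$ and $-\sigma$. It also shows that $-\sigma\E\ge\frac12$ on $[100S,S'/100]$. Together with \eqref{signs}, this proves (F2) for $S'$ and $-\sigma$.

\smallskip\noindent\textbf{Step 3: conclusion.}
There are fronts at arbitrarily large $S$. For each of them, some $n\ge S$ has $\tau(n)\in[S/100,S]$, because $\tau(S)\le\eps S$, $\tau(n+1)\le2\tau(n)$ and $\tau(n)\to\infty$. For this $n$, \eqref{read} gives $|v_n|\ge\Lambda_n/10\ge mS/10$.
\end{proof}

The next lemma shows that a small input triggers the same trajectory if it differs from an overload by a sequence $N*g$, with $g$ too small to disturb the idle cycle.

\begin{lemma}\label{transfer}
Assume \eqref{sizes}. Let $y,u,g$ be real, rapidly decreasing sequences on $\mathbb Z$ with
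\[
y=u+N*g,\qquad\|y\|_\infty\le\eta/3,\qquad\|u-\Pi\|_\infty\le\eta/3,\qquad\|g\|_\infty\le5 .
\]
Suppose that $u_n=0$ and $|g_n-y_n|\le\beta/2$ for $n\le0$. Start the plain scheme in the idle cycle at a sufficiently negative even time $n_s$, with input $y$. Then the following hold.
\begin{itemize}
\item[i)] The scheme diverges. So does the greedy scheme, if also $|g_n|\le\beta/2$ for $n<0$.
\item[ii)] The values $(v_n)_{n<0}$ are non-overloaded initial data. From these data both schemes diverge on every input bounded by $\eta/3$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting the idle cycle \eqref{idle} and inverting $N$, we get for $n\ge n_s$
\[
v_n=v_n^\circ+\sum_{j=n_s}^n\ell_{n-j}(y_j-q_j+q_j^\circ).
\]
Since $\ell_n$ grows like $n^{r-1}$, we have $\ell*y=\ell*u+g$ with absolutely convergent sums. The omitted tail $E_n=\sum_{j<n_s}\ell_{n-j}y_j$ satisfies $|E_n|\le o(1)(1+\max(n,0))^{r-1}$ as $n_s\to-\infty$, uniformly in $n$. So we may assume $|E_n|\le\beta/4$ for $n\le0$ and $|E_n|\le\Lambda_n/C_2$ for $n\ge0$.

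Let $n_s\le n\le0$, and suppose that $q_j=q_j^\circ$ for $j<n$. Then
\[
p_n+y_n=v_n+q_n=\beta(-1)^n+g_n-E_n .
\]
By induction, $q_n=q_n^\circ$ for all $n<0$, in each of the two cases of i). Moreover $|p_n|\le2\beta\le h_1$ for $n\le0$.

From time $0$ on, run either scheme with any input $y'$ bounded by $\eta/3$, for instance $y'=y$. Put $u'=u+y'-y$. For $n\ge0$ we have $|u_n'-\Pi_n|\le\eta$ and
\[
v_n-\sum_{j=0}^n\ell_{n-j}(u_j'-q_j)=v_n^\circ+g_n-E_n+\sum_{j=0}^n(-1)^j\ell_{n-j}.
\]
The alternating sum is at most $1+\ell_n$ in absolute value, so \eqref{approx} holds. By \eqref{scheme}, $q_n=\sign v_n$ whenever $|v_n|>3$. Proposition \ref{escape} applies.
\end{proof}

\subsection{Instability for bandlimited functions}
We remove the low frequencies from $\Pi$ by a causal filter that is close to the identity. The exponentially small low-frequency remainder is the input. The sequence $g$ is small because $1/N$ disperses the rest.

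\begin{theorem}[Divergence on an in-band signal]\label{inband}
There are absolute constants $C,c>0$ with the following property. Let $\kappa\ge C(\gamma-1)^{-7}$ and $\vartheta=\exp(-c(\gamma-1)^6\kappa)$. Then there are $\lambda\ge2$ and a Schwartz function $f\in\mathcal B_\vartheta$ such that $|N(e^{i\omega})|\le\vartheta$ for $|\omega|\le\pi/\lambda$, and both schemes, started in the idle cycle, diverge on the input $f(n/\lambda)$.
\end{theorem}

\begin{proof}
We choose absolute constants $A$ large, $c_1$ small and $C$ large, in this order. Set
\[
n_0=\lceil Am^{-3}\rceil,\quad T=\lceil C_2m^2n_0^3\rceil,\quad t_2=t_*/100,\quad b=2/t_2,\quad J=\lfloor c_1t_*/T\rfloor .
\]
By Lemma \ref{basic} iii), \eqref{sizes} holds, and $J\ge4c(\gamma-1)^6\kappa$ for some $c>0$ depending only on $A$ and $c_1$. In particular, $mJ$ is as large as we wish. Also $T\le t_*$ and $Jb\le200c_1/T\le m/100$.

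\smallskip\noindent\textbf{Step 1: construction.}
Let $M=\big((1+b)/(1+bw)\big)^J$ and $u=M*\Pi$. The filter $M$ is causal, its constant coefficient is $1$, and
\[
|M|=(1+b)^J(1+b^2t^2)^{-J/2}\le2
\]
on the circle. By Parseval, $\|M-1\|_{\ell^2}^2\le(1+b)^{2J}-1\lesssim Jb$. Hence $\|u-\Pi\|_\infty\lesssim\sqrt{JbT}$, so $\|u-\Pi\|_\infty\le\eta/3$ for small $c_1$. Moreover $u_n=0$ for $n\le0$, and $|\hat u|\le4Te^{-0.8J}$ on the arc $|t|\ge t_2$. This arc has length $O(1/t_*)$.

Let $\chi(\omega)\in[0,1]$ be smooth and even, with $\chi=1$ where $|N|\le e^{-J/2}$ and $\chi=0$ where $|N|\ge e^{-J/4}$. Its support lies in $|t|\ge t_*$. Define
\[
\hat y=\chi\hat u,\qquad\hat g=-(1-\chi)\hat u/N .
\]
Both functions are smooth, and $y=u+N*g$. Define $\lambda\ge2$ by $|N(e^{i\pi/\lambda})|=e^{-J/4}\le\vartheta$, and let
\[
f(x)=\frac1{2\pi}\int_{-\pi/\lambda}^{\pi/\lambda}\hat y(e^{i\omega})e^{-i\lambda x\omega}\,d\omega .
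\]
Then $f$ is a real Schwartz function with $f(n/\lambda)=y_n$ and $\|f\|_\infty\lesssim e^{-0.8J}$. Thus $f\in\mathcal B_\vartheta$.

\smallskip\noindent\textbf{Step 2: the dispersive estimate.}
We estimate $g_n=\frac1{2\pi}\int\hat g\,e^{-in\omega}d\omega$. The arc $|t|\ge t_2$ contributes $O(e^{-0.3J})$. By \eqref{trap}, the arc $|t|\le1$ contributes $O(1/n_0)$.

For $1\le t\le t_2$ we have $\hat g=-\hat\Pi M/N$. The modulus of $M/N$ is a product of two bounded monotone functions, and its argument is $\Theta(t)=\theta(t)-J\arctan(bt)$. Lemma \ref{basic} iv) and Cauchy's estimate give $\Theta'\ge0.9m$ and $|t\Theta''|\le0.2m$. Therefore
\[
\frac{d^2\Theta}{d\omega^2}=\frac{t(1+t^2)}2\Big(\Theta'+\frac{1+t^2}{2t}\Theta''\Big)\gtrsim mt^3 .
\]
By van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Ste}, on any subarc where $S\le t\le2S$,
\[
\Big|\int\psi\,e^{i\Theta+i\nu\omega}\,d\omega\Big|\lesssim(mS^3)^{-1/2}\big(\sup|\psi|+\operatorname{Var}\psi\big)\qquad\text{for all }\nu\in\mathbb R .
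\]
The powers of $z$ in \eqref{trap} only change $\nu$, and $(1-z)^{-1}=(1+it)/2$. Using the better of the two formulas in \eqref{trap}, the subarc contributes $O\big((mS^3)^{-1/2}\min(S,S^2/n_0)\big)$. The sum over dyadic $S$ is $O((mn_0)^{-1/2})$. Negative $t$ are symmetric. Altogether
\[
\|g\|_\infty+\|y\|_\infty\lesssim m/\sqrt A+e^{-0.3J},
\]
with a constant independent of $A$ and $c_1$. For large $A$ and $C$, the left side is at most $\min(\beta/2,\eta/3)$. Lemma \ref{transfer} i) applies, and a translation of $f$ moves the starting time to $0$.
\end{proof}

\subsection{Instability for small gain}
If $\gamma$ is close to $1$, the margin $\beta$ is small and dispersion alone does not suffice. We then use the frequencies at which the phase $\theta$ is a multiple of $2\pi$, where the loop filter $1/N-1$ has size about $\beta$. We have to build $\Pi$ from these frequencies so that it does not recur for a long time.

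For this we use van der Corput's estimate for exponential sums \cite[Theorem 2.9]{GK}. Let $l\ge0$ be an integer, and let $\Psi$ be real and smooth on an interval $I'\subset[X,2X]$, with $|\Psi^{(i)}|\asymp FX^{-i}$ for $1\le i\le l+2$. Then
\begin{equation}\label{vdc}
\Big|\sum_{j\in I'}e^{i\Psi(j)}\Big|\le C(l)\Big(X\big(FX^{-l-2}\big)^{1/(2^{l+2}-2)}+X/F+1\Big).
\end{equation}

\begin{theorem}[Near-converse of Theorem \ref{stable}]\label{sharp}
For every $\alpha>0$ there are $C_\alpha,c_\alpha>0$ such that the following hold if $\kappa\ge C_\alpha(\gamma-1)^{-\alpha}$.
\begin{itemize}
\item[i)] The plain scheme, started in the idle cycle, diverges on some input with $\|y\|_\infty\le\kappa^{-c_\alpha}$.
\item[ii)] There are non-overloaded initial data from which both schemes diverge on every input bounded by the absolute constant $\eta/3$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may depend on $\alpha$. Let $k=\kappa^{1/5}$, which we may assume large. Then $mt_1\asymp k^5$, $mt_*\gtrsim k^5$ and $1/m\lesssim k^{5/\alpha}$. Set
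\[
n_0=\lceil k/m\rceil,\qquad T=\lceil C_2m^2n_0^3\rceil\asymp k^3/m,\qquad L=k^9/m^2 .
\]
Then \eqref{sizes} holds, and $kL+T\le k^B$ for an integer $B=B(\alpha)$.

\smallskip\noindent\textbf{Step 1: the resonant frequencies.}
By Lemma \ref{basic} iv), the equation $\theta(t(x))=2\pi x$ has an analytic solution $t(x)=\frac{2\pi x}m(1+O(1/k))$ in the complex disc $|x|\le4k^4$. It is real for real $x$. For $\frac12\sqrt k\le|x|\le4k^4$ the corresponding frequency is
\[
\omega(x)=2\arctan\frac1{t(x)}=\frac m{\pi x}\big(1+O(1/k)\big).
\]
By Cauchy's estimates,
\begin{equation}\label{derivs}
|\omega^{(i)}(x)|\asymp mx^{-i-1}\qquad\text{for }x\in I:=[\sqrt k,k^4],\quad0\le i\le2B+2 .
\end{equation}
Define
\[
A(x)=\frac1\pi\hat\Pi(e^{i\omega(x)})\,|\omega'(x)|,\qquad\Sigma_n=\re\sum_{j\in I\cap\mathbb Z}A(j)e^{-in\omega(j)} .
\]
By \eqref{trap}, $|A(x)|\lesssim1/x$. Hence $\sum_j|A(j)|\lesssim\log k$.

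\smallskip\noindent\textbf{Step 2: $\Sigma$ approximates $\Pi$ for a long time.}
We claim that for some $c=c(\alpha)\in(0,\frac12)$,
\begin{equation}\label{norecur}
|\Sigma_n-\Pi_n|\lesssim k^{-c}\qquad\text{for }|n|\le kL .
\end{equation}
We have $\Pi_n=\re\frac1\pi\int_0^\pi\hat\Pi\,e^{-in\omega}d\omega$ and $|\hat\Pi|\lesssim\min(T,n_0^{-1}\omega^{-2})$. Therefore
\[
\Pi_n=\re\int_IA(x)e^{-in\omega(x)}dx+O(k^{-1/2}).
\]
By the first formula in \eqref{trap}, the integrand is a combination, with coefficients of bounded total mass, of functions $\psi(x)e^{i\nu\omega(x)}$ with $|\nu|\le k^B$. Here $\psi=|\omega'|/(1-e^{i\omega})$ satisfies $|\psi|\lesssim1/x$ and $|\psi'|\lesssim1/x^2$. By partial summation on dyadic blocks, it suffices to find $c'=c'(\alpha)>0$ with
\[
\Big|\sum_{j\in I'}e^{i\nu\omega(j)}-\int_{I'}e^{i\nu\omega(x)}dx\Big|\lesssim X^{1-c'}
\]
for all $X\in I$ and all intervals $I'\subset[X,2X]\cap I$.

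Put $F=|\nu|m/X$, so that $F\le X^{2B}$. If $F\le\sqrt X$, the variation of the integrand is $O(\sqrt X)$, and the difference is $O(\sqrt X)$. If $F>\sqrt X$, the integral is $O(X/F)=O(\sqrt X)$ by the first derivative test. The sum is then $O(X^{1-c'})$ by \eqref{derivs} and \eqref{vdc} with $l=2B$. This proves \eqref{norecur}.

\smallskip\noindent\textbf{Step 3: construction.}
Let $V(x)=\int_{-1}^1\chi(\xi)e^{-ix\xi}d\xi$, where $\chi$ is real, even, smooth, supported in $[-1,1]$ and of integral $1$. Set
\[
s_n=V(n/L)\,\Sigma_n,\qquad u=\Pi,\qquad y=\Pi-s,\qquad\hat g=-\hat s/N .
\]
The function $\hat s$ is smooth and supported within $1/L$ of the points $\pm\omega(j)$, hence away from $\omega=0$. So $g$ is rapidly decreasing, and $y=u+N*g$.

For $|n|\le kL$, \eqref{norecur} gives $|y_n|\lesssim k^{-c}+T/L$. For $|n|>kL$ we have $|y_n|\lesssim(\log k)/k$. Thus $\|y\|_\infty\lesssim k^{-c}$.

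At the frequency $\omega(j)$ the value of $\Phi$ is real and at least $1$. By \eqref{mono},
\[
\Phi(it(j))-1\le(\gamma^2-1)\big(t(j)/t_1\big)^2\lesssim m/k^2 .
\]
Within $1/L$ of $\omega(j)$, Lemma \ref{basic} ii) and iv) give $|d(1/N)/d\omega|\lesssim mt^2\lesssim k^8/m$. Hence $1/N=1/\gamma+O(m/k)$ on the support of $\hat s$. Since $\int|\hat s|\,d\omega\lesssim\log k$, we obtain
\[
g_n=-s_n/\gamma+O\big(m(\log k)/k\big)\qquad\text{uniformly in }n .
\]
So $\|g\|_\infty\le5$. For $n\le0$ we have $s_n=-y_n$, and therefore
\[
|g_n-y_n|\le\beta|y_n|+O\big(m(\log k)/k\big)\le\beta/2 .
\]
Both claims now follow from Lemma \ref{transfer}.
\end{proof}

\section{Conclusions and Future Work}
For admissible filters with gain at most $2$, stability from non-overloaded initial data is governed by the crossover ratio $\kappa$, up to constants and an arbitrarily small power of $\gamma-1$. Lee's criterion controls only the numerator of $\kappa$. It is valid, with a small constant, when one pole dominates. It fails for Butterworth filters, whose crossover frequency tends to zero as the order grows at fixed gain.

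Several questions remain. We have not computed the constants, so Theorem \ref{stable} does not certify a particular design such as a fifth-order filter of gain $1.5$. We do not know whether the factor $(\gamma-1)^{-\alpha}$ in Theorem \ref{sharp} can be removed. Filters whose zeros are spread over the signal band are not covered.

Finally, the divergent trajectories constructed here start from the idle cycle or from other non-overloaded data, and the sampling rate in Theorem \ref{inband} is determined by the filter. It remains open whether a high-order Butterworth scheme of fixed gain, started from zero initial data, diverges on some small signal at every sampling rate.

\begin{thebibliography}{99}
\bibitem{Yil} \"O. Y\i lmaz, Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions, \emph{Constr. Approx.} 18 (2002), 599--623.
\bibitem{DD} I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, \emph{Ann. of Math.} 158 (2003), 679--710.
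\bibitem{Gun} C. S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, \emph{Comm. Pure Appl. Math.} 56 (2003), 1608--1630.
\bibitem{Ana} D. Anastassiou, Error diffusion coding for A/D conversion, \emph{IEEE Trans. Circuits Syst.} 36 (1989), 1175--1186.
\bibitem{SS} R. Schreier and M. Snelgrove, Stability in a general $\Sigma\Delta$ modulator, \emph{Proc. IEEE ICASSP}, 1991.
\bibitem{DGK} P. Deift, C. S. G\"unt\"urk and F. Krahmer, An optimal family of exponentially accurate one-bit sigma-delta quantization schemes, \emph{Comm. Pure Appl. Math.} 64 (2011), 883--919.
\bibitem{JKL} R. Joy, F. Krahmer and A. Lupoli, On trajectory-based stability analysis for $1$-bit Sigma-Delta quantization and its application to the second-order case, arXiv:2605.17127, 2026.
\bibitem{CNLS} K. C.-H. Chao, S. Nadeem, W. L. Lee and C. G. Sodini, A higher order topology for interpolative modulators for oversampling A/D converters, \emph{IEEE Trans. Circuits Syst.} 37 (1990), 309--318.
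\bibitem{ST} R. Schreier and G. C. Temes, \emph{Understanding Delta-Sigma Data Converters}, Wiley--IEEE Press, 2005.
\bibitem{Sch} R. Schreier, An empirical study of high-order single-bit delta-sigma modulators, \emph{IEEE Trans. Circuits Syst. II} 40 (1993), 461--466.
\bibitem{Ris} L. Risbo, \emph{$\Sigma$-$\Delta$ Modulators: Stability Analysis and Optimization}, Ph.D. thesis, Technical University of Denmark, 1994.
\bibitem{Kra} F. Krahmer, \emph{Novel Schemes for Sigma-Delta Modulation: From Improved Exponential Accuracy to Low-Complexity Design}, Ph.D. thesis, New York University, 2009.
\bibitem{Dur} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{Asn} B. A. Asner, On the total nonnegativity of the Hurwitz matrix, \emph{SIAM J. Appl. Math.} 18 (1970), 407--414.
\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{GK} S. W. Graham and G. Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.
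\end{thebibliography}
\end{document}
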